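# PqNBO: Persistent quasi-Newton Updates for Optimal Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton methods are attractive for bilevel optimization because one Hessian governs both the lower-level problem and the linear system in the hypergradient. Their guarantees have lagged behind those of other methods. To reach a hypergradient of norm $\epsilon$, the qNBO method of Fang et al. uses $\tilde O(\kappa^6\epsilon^{-4})$ gradients, while the best known upper and lower bounds are $\tilde O(\kappa^{7/2}\epsilon^{-2})$ and $\Omega(\kappa^{5/2}\epsilon^{-2})$. We propose a fully first-order method that carries one SR1 matrix across outer iterations. In lower-level dimension $n$ it uses
$$O\Big(\kappa^3\epsilon^{-2}\min\big\{\sqrt\kappa,\ 1+(n\epsilon\log\kappa/\kappa)^{1/3}\big\}\Big)$$
gradients. We prove that both ends of this bound are optimal. Randomized algorithms need $\Omega(\kappa^3\epsilon^{-2})$ queries already in polylogarithmic dimension, even with derivatives of every order. In high dimension, deterministic algorithms using gradients and Hessian-vector products need $\Omega(\kappa^{7/2}\epsilon^{-2})$ queries.

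## 1 Introduction

Bilevel optimization (BLO) models learning tasks, such as hyperparameter selection and data reweighting, in which one problem is constrained by the solution of another. We study
$$\min_{x\in\mathbb R^m}\ \Phi(x):=F(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^n}f(x,y).\tag{1}$$
The upper-level (UL) function $F$ may be nonconvex. The lower-level (LL) function $f$ is strongly convex in $y$, with condition number $\kappa$. Implicit differentiation (Ghadimi & Wang, 2018) gives
$$\nabla\Phi(x)=\nabla_xF-\nabla^2_{xy}f\,u^*(x),\qquad u^*(x):=[\nabla^2_{yy}f]^{-1}\nabla_yF,\tag{2}$$
where $\nabla^2_{xy}f\in\mathbb R^{m\times n}$ and all derivatives are taken at $(x,y^*(x))$. We call $x$ *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$.

A method based on (2) has two tasks at each outer iteration: (**T1**) following $y^*(x)$, and (**T2**) following $u^*(x)$. Fang et al. (2025) treat both by quasi-Newton recursions in their framework qNBO. Their main theorem bounds the average of $\|\nabla\Phi(x_k)\|^2$ over $K$ iterations by $O(\kappa^3\ln K/K)$, with $n$ treated as a constant. Iteration $k$ takes $k+1$ inner steps, so the total in our convention is $\tilde O(\kappa^6\epsilon^{-4})$ gradients. The theorem also requires the initial quasi-Newton matrix to approximate the LL Hessian along the whole trajectory.

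Accelerated inner solvers achieve $\tilde O(\kappa^{7/2}\epsilon^{-2})$ without learning any curvature. Chen, Ji & Zhang (2026) record this bound, prove a lower bound of $\Omega(\kappa^{5/2}\epsilon^{-2})$, and leave the gap open. This leads to our question: *Can quasi-Newton updates beat $\kappa^{7/2}\epsilon^{-2}$, and what is the best complexity that any method can have?*

### 1.1 Main contributions

- We propose PqNBO, which uses only gradients and starts its SR1 matrix at a multiple of the identity. It never needs more than $O(\kappa^{7/2}\epsilon^{-2})$ gradients, with no logarithmic factor. It needs only $O(\kappa^3\epsilon^{-2})$ when the effective dimension of the LL Hessian, which is at most $n\log_2\kappa$, is $O(\kappa/\epsilon)$.
- We prove an $\Omega(\kappa^3\epsilon^{-2})$ lower bound in dimension $O(\log^2(\kappa/\epsilon))$, for randomized algorithms with derivatives of every order. The faster rate is therefore optimal.
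- We prove an $\Omega(\kappa^{7/2}\epsilon^{-2})$ lower bound in high dimension, for deterministic algorithms with gradients and Hessian-vector products. This closes the gap above. It also shows that the faster rate requires some restriction on the dimension.

### 1.2 Additional related work

**Quasi-Newton methods.** The principle that each step either makes progress or improves a preconditioner goes back to Dunagan & Harvey (2007). Vladu (2023) implemented it with a gradient oracle. Order preservation by SR1 is used by Rodomanov & Nesterov (2021). Reuse of old curvature appears in lazy Newton methods (Doikov et al., 2023), in their bilevel version for second-order stationarity (Yang et al., 2026), and in Mokhtari & Patitucci (2026). We combine these ideas with an accelerated iteration that keeps its momentum when the matrix changes.

**Hypergradient approximation methods.** SHINE (Ramzi et al., 2022) and NBO (Dong et al., 2025) share curvature between (T1) and (T2) within an outer iteration. Ji et al. (2021) analyze warm starts, Yang et al. (2023) use finite differences, and Chen, Ma & Zhang (2025) obtain near-optimal dependence on $\epsilon$ with gradients alone. The recent finite-sum method of Zhou & Niu (2026) retains the exponent $7/2$.

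**Lower bounds.** We use the zero-chain and resisting-oracle technique of Nemirovski & Yudin (1983) and Carmon et al. (2020). The idea of amplifying and delaying a chain through an LL quadratic is due to Chen, Ji & Zhang (2026). For stochastic oracles, Pan & Yang (2026) encode a function of amplitude $O(\epsilon^2)$ in a scalar LL variable. We must encode an entire hard objective, of constant amplitude, and do so at many scales at once. Single-level $\Omega(\epsilon^{-2})$ bounds are known even in fixed dimension (arXiv:2612.39689; see also arXiv:2612.42959). What our lower bounds add is the dependence on $\kappa$.

## 2 Proposed framework

The constants $\mu,C,\rho,\kappa,\Lambda$ are defined in Section 3.1. Given $\epsilon$ and a regularization level $\lambda\ge\mu$, set
$$r=\frac{\epsilon}{100\kappa\Lambda},\quad \alpha=\frac r\kappa,\quad \xi=\frac{\mu r}{C},\quad a=\frac1{20}\sqrt{\frac\mu\lambda},\quad T=\Big\lceil\frac{24}a\Big\rceil,$$
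and write $b_k:=\nabla_yf(x_k,y_k)+\xi\nabla_yF(x_k,y_k)$.

All subroutine calls share a *state*: an anchor $(\bar x,\bar y)$, a matrix $B$ and a counter $j$. To *restart* at a point means to make it the anchor and set $B=\lambda I$, $j=1$.

---
**Algorithm 1** PqNBO

**Input:** $x_0,y^0,\epsilon,\lambda$.

By Nesterov's method from $y^0$, find $y_0$ with $\|\nabla_yf(x_0,y_0)\|\le\mu r/2$. By the same method from $y_0$, find $y_0+\xi u_0$ with $\|\nabla_yf(x_0,y_0+\xi u_0)-b_0\|\le\xi\Lambda r/2$. Restart at $(x_0,y_0)$.

**for** $k=0,1,\dots$ **do**

1. $h_k\leftarrow\nabla_xF(x_k,y_k)-[\nabla_xf(x_k,y_k+\xi u_k)-\nabla_xf(x_k,y_k)]/\xi$.
2. If $\|h_k\|\le\epsilon/2$, return $x_k$. Otherwise $x_{k+1}\leftarrow x_k-\alpha h_k/\|h_k\|$.
3. If $\rho\|(x_{k+1},y_k)-(\bar x,\bar y)\|>\lambda/2$, restart at $(x_{k+1},y_k)$.
4. $y_{k+1}\leftarrow\mathcal A(x_{k+1},0,y_k)$.
5. $u_{k+1}\leftarrow[\mathcal A(x_{k+1},b_{k+1},y_{k+1}+\xi u_k)-y_{k+1}]/\xi$.

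---
**Algorithm 2** $\mathcal A(x,b,p)$: accelerated SR1 steps for the equation $\nabla_yf(x,\cdot)=b$

Set $v\leftarrow0$. Repeat until $T$ passes have been accepted, then return $p$.

1. $H\leftarrow(6B)^{-1}$, $\ q\leftarrow p+(1-2a)Hv$, $\ g\leftarrow\nabla_yf(x,q)-b$, $\ s\leftarrow-Hg$.
2. Put $\zeta_j=\frac r{j(j+1)}$ and $\tau_j=\lambda\big(2-\frac1{2j}-\frac1{2(j+1)}\big)$. Set $\tilde g=0$ if $s=0$, and otherwise
$$\tilde g\leftarrow\frac{\|s\|}{\zeta_j}\Big[\nabla_yf\Big(\bar x,\bar y+\frac{\zeta_js}{\|s\|}\Big)-\nabla_yf(\bar x,\bar y)\Big]+\tau_js.$$
3. If $s^T\tilde g\le6s^TBs$, *accept*: $p\leftarrow q+s$ and $v\leftarrow(1-2a)v-g$.
4. Otherwise *reject*: $B\leftarrow B+\dfrac{(\tilde g-Bs)(\tilde g-Bs)^T}{s^T(\tilde g-Bs)}$ and $j\leftarrow j+1$.

---

**Part 1:** Tasks (T1) and (T2) are the same equation with different right-hand sides. Indeed, $\nabla_yf(x_k,y_k+\xi u)=b_k$ is a finite-difference form of the linear system in (2).

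**Part 2:** The matrix $B$ approximates a regularized anchor Hessian from below. It is corrected only when a step exposes a large underestimate.

**Part 3:** UL steps have a fixed length. This limits the movement of both targets and the frequency of restarts.

**Implementation.** Since $Bs=-g/6$, only $H$ is needed, and the Sherman–Morrison formula updates it. A pass costs at most three gradients. After $U$ corrections it costs $O(n\min\{n,1+U\})$ arithmetic operations. Our theorems count oracle calls and assume exact arithmetic.

## 3 Theoretical analysis

### 3.1 Assumptions

**Assumption 3.1.** $\nabla F$ is $\ell$-Lipschitz and $\|\nabla_yF\|\le C$, where $\ell,C>0$.

**Assumption 3.2.** $f$ is $C^2$, with $0\prec\mu I\preceq\nabla^2_{yy}f\preceq LI$ and $\|\nabla^2_{xy}f\|\le L$. Both Hessian blocks are $\rho$-Lipschitz in $(x,y)$.

**Assumption 3.3.** $\Phi(x_0)-\inf\Phi\le\Delta$.

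These are the assumptions of Fang et al. with constants merged. We also list Lipschitz continuity of $\nabla_xF$ in $x$, which they use implicitly through the smoothness of $\Phi$. Define
$$\kappa=\frac L\mu,\qquad\Lambda=\ell+\frac{C\rho}\mu,\qquad K_\epsilon=\frac{\kappa^2\Lambda\Delta}{\epsilon^2},\qquad N_0=\sqrt\kappa\log\Big(2+\frac{\kappa(C+\Lambda\|y^0-y^*(x_0)\|)}\epsilon\Big).$$
With $a_i(x,y)$ the eigenvalues of $\nabla^2_{yy}f(x,y)$, the *effective dimension* is
$$d_\lambda=\sup_{x,y}\sum_{i=1}^n\log_2\max\{1,a_i(x,y)/\lambda\}.$$
Thus $d_\lambda\le d_\mu\le n\log_2\kappa$ and $d_L=0$.

The *normalized setting* is $\ell=C=L=\rho=\Delta=1$ with $\|y^0-y^*(x_0)\|\le2$. There $K_\epsilon=\Theta(\kappa^3\epsilon^{-2})$. The rates in the abstract and Section 1 refer to this setting.

### 3.2 Convergence results

We begin with a constant LL Hessian, which has to be learned only once.

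**Theorem 3.4 (quadratic case).** *Let Assumptions 3.1–3.3 hold with $\rho=0$, and let $0<\epsilon\le C$. With $\lambda=\mu$, PqNBO returns an $\epsilon$-stationary point using $O(\kappa^2\ell\Delta\epsilon^{-2}+n\log\kappa+N_0)$ gradients.*

In general the Hessian moves, but relearning it has a cost of order only $\epsilon^{-1}$.

**Theorem 3.5 (general case).** *Let Assumptions 3.1–3.3 hold, let $0<\epsilon\le C$, and let $\lambda\ge\mu$. PqNBO returns an $\epsilon$-stationary point using at most $300K_\epsilon+1$ gradients of $F$ and*
$$O\left(\sqrt{\frac\lambda\mu}\,K_\epsilon+d_\lambda\Big(1+\frac{\rho\kappa\Delta}{\lambda\epsilon}\Big)+N_0\right)\tag{3}$$
*gradients of $f$.*

The first term of (3) is $K_\epsilon$ at $\lambda=\mu$ and $\sqrt\kappa K_\epsilon$ at $\lambda=L$. The next theorem matches both, in all problem constants.

**Theorem 3.6 (lower bounds).** *There is an absolute constant $c>0$ with the following property. Fix $\ell,C,L,\mu,\Delta,\epsilon>0$ and $\rho\ge0$ such that $\kappa\ge512$ and*
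$$K_\epsilon^{2/3}\ge\frac{\Lambda}{c\,\ell},\qquad\epsilon K_\epsilon^{1/3}\le c\,\kappa C.\tag{4}$$
*All instances below are $C^\infty$ and satisfy Assumptions 3.1–3.3, with $x_0=0$ and $\|y^*(0)\|\le2\Delta/C$.*

*(i) Suppose a query returns all derivatives of $F$ and $f$ at a point. There is a distribution on instances with $m,n=O(\log^2K_\epsilon)$ on which every randomized algorithm making at most $cK_\epsilon$ queries outputs an $\epsilon$-stationary point with probability at most $1/4$.*

*(ii) Suppose a query returns the values and gradients of $F$ and $f$ at a point, and the products of their Hessians with one chosen vector. There are dimensions $m,n=O(\sqrt\kappa K_\epsilon)$ in which every deterministic algorithm making at most $c\sqrt\kappa K_\epsilon$ queries fails to output an $\epsilon$-stationary point on some instance.*

*Remark 3.7.* Condition (4) holds for all sufficiently small $\epsilon$. In the normalized setting it holds for $\epsilon\le c^3/2$, uniformly in $\kappa$. The instances also satisfy the joint bounds $\|\nabla F\|\le C$, $\|\nabla^2f\|\le L$ and $\|\nabla^3f\|\le\rho$. They therefore belong to the class of Chen, Ji & Zhang (2026).

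**Discussion on convergence rate and complexity.** In the normalized setting, $\lambda=\mu$ gives $O(\kappa^3\epsilon^{-2}+d_\mu\kappa^2\epsilon^{-1})$. Given any bound $D\ge d_\mu$, tuning $\lambda$ gives
$$O\Big(\kappa^3\epsilon^{-2}\min\big\{\sqrt\kappa,\ 1+(D\epsilon/\kappa)^{1/3}\big\}\Big).\tag{5}$$
The rate $\kappa^3\epsilon^{-2}$ holds in every dimension if $\operatorname{tr}(\nabla^2_{yy}f-\mu I)=O(1)$. An example is an averaged logistic loss with bounded features and sample weights, plus $\frac\mu2\|y\|^2$. Appendix C gives the details.

**Theoretical comparisons.** The table counts all oracle calls in the normalized setting.

| Reference | Bound | Scope |
|---|---|---|
| Fang et al. (2025) | $\tilde O(\kappa^6\epsilon^{-4})$ | fixed $n$, accurate initial matrix |
| Ji et al. (2021) | $O(\kappa^4\epsilon^{-2})$ | any $n$ |
| Chen, Ji & Zhang (2026) | $\tilde O(\kappa^{7/2}\epsilon^{-2})$ and $\Omega(\kappa^{5/2}\epsilon^{-2})$ | deterministic, unrestricted $n$ |
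| This paper | $\Theta(\kappa^{7/2}\epsilon^{-2})$ | deterministic, unrestricted $n$ |
| This paper | $\Theta(\kappa^3\epsilon^{-2})$ | $m,n\gtrsim\log^2(\kappa/\epsilon)$ and $n\log\kappa\lesssim\kappa/\epsilon$ |

## 4 Conclusion

In moderate dimension, a persistent SR1 matrix reduces the amortized cost of a hypergradient to a constant number of gradients, and the resulting complexity is optimal. In high dimension, an additional factor $\sqrt\kappa$ is necessary and sufficient for deterministic methods. We do not know whether the cube-root interpolation in (5) is tight, or whether randomization helps in high dimension. The results are theoretical, and we have not evaluated the method numerically.

## References

- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
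- L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.
- N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.
- Y. Dong, J. Yang, W. Yao, J. Zhang. Efficient curvature-aware hypergradient approximation for bilevel optimization. *ICML*, 2025.
- J. Dunagan, N. Harvey. Iteratively constructing preconditioners via the conjugate gradient method. *STOC*, 2007.
- S. Fang, Y.-J. Liu, W. Yao, C. Yu, J. Zhang. qNBO: quasi-Newton meets bilevel optimization. *ICLR*, 2025.
- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- K. Ji, J. Yang, Y. Liang. Bilevel optimization: convergence analysis and enhanced design. *ICML*, 2021.
- A. Mokhtari, F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.
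- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- Z. Ramzi et al. SHINE: sharing the inverse estimate from the forward pass for bi-level optimization and implicit models. *ICLR*, 2022.
- A. Rodomanov, Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.*, 2021.
- A. Vladu. Interior point methods with a gradient oracle. arXiv:2304.04550, 2023.
- S. Yang, C. Liu, L. Chen, J. Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.
- Y. Yang, P. Xiao, K. Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. *NeurIPS*, 2023.
- Q. Zhou, S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538, 2026.
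- *Gradient descent is optimal for nonconvex optimization when $d\ge7$*. arXiv:2612.39689.
- *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization*. arXiv:2612.42959.

## A Outline of appendix

- Appendix B.1 analyzes the quasi-Newton subroutine.
- Appendix B.2 proves the upper bounds.
- Appendices B.3 and B.4 sketch and then prove the lower bounds.
- Appendix C derives the normalized complexities.

## B Proof of the results in Section 3.2

Matrices and higher derivatives carry the operator norm, and $\|v\|_H^2=v^THv$. The symbol $\lesssim$ hides absolute constants.

### B.1 Results on the quasi-Newton subroutine

Put $\omega=\Lambda r/\mu$ and $\bar A=\nabla^2_{yy}f(\bar x,\bar y)$. Since $\epsilon\le C$ and $C\rho\le\mu\Lambda$,
$$\rho\kappa r\le\mu/100,\qquad\xi\omega\le r/100.\tag{6}$$

**Lemma B.1.** *From one restart to the next, $B$ is nondecreasing and $\lambda I\preceq B\preceq\bar A+2\lambda I$. Every pass satisfies $s^T\tilde g\ge s^T(\bar A+\lambda I)s$, and at most $d_\lambda$ passes are rejected.*

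*Proof.* For $s\ne0$ we have $\tilde g=Ms$, where $M-\tau_jI$ is the average Hessian on a segment of length $\zeta_j$ from the anchor. This average is within $\rho\zeta_j/2\le\lambda/(2j(j+1))$ of $\bar A$. Hence
$$\bar A+\Big(2-\frac1j\Big)\lambda I\preceq M\preceq\bar A+\Big(2-\frac1{j+1}\Big)\lambda I,$$
which gives the claim about $s^T\tilde g$.

We show by induction that $B\preceq\bar A+(2-1/j)\lambda I$. This holds for $j=1$. At a rejection, $E=M-B\succeq0$, and the correction is $Ess^TE/(s^TEs)$. By Cauchy–Schwarz it lies between $0$ and $E$. Thus the new matrix satisfies $B\preceq B_+\preceq M$, which completes the induction.

Moreover $B_+s=\tilde g$. The matrix $B^{-1/2}B_+B^{-1/2}\succeq I$ therefore has a Rayleigh quotient above $6$, and $\det B_+>6\det B$. After $U$ rejections, $B-\lambda I$ has rank at most $U$. The $i$th largest eigenvalue of $B$ is at most $a_i+2\lambda\le3\max\{\lambda,a_i\}$, where $a_i$ is the $i$th largest eigenvalue of $\bar A$. So
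$$6^U\le\det(B/\lambda)\le3^U2^{d_\lambda},$$
and $U\le d_\lambda$. ∎

**Lemma B.2.** *Let $\varphi(y)=f(x,y)-b^Ty$, shifted so that its minimum is $0$, attained at $p^*$. Let $\varphi_0$ be its value at the input of $\mathcal A$, and put $R=\sqrt{2\varphi_0/\mu}$. Suppose $\|\nabla^2\varphi(y)-\bar A\|\le\lambda$ whenever $\|y-p^*\|\le3\kappa R$. Then the output $p$ satisfies $\varphi(p)\le3e^{-8}\varphi_0$.*

*Proof.* Write
$$\varphi=\varphi(p),\quad Z=\tfrac12\|v\|_H^2,\quad X=\langle p-p^*,v\rangle,\quad\theta=1-2a,$$
and mark values after a pass by $+$. We first show that $\varphi+Z\le\varphi_0$ throughout. A rejection preserves this, because $p$ and $v$ stay fixed and $H$ decreases.

Consider an accepted pass that starts with $\varphi+Z\le\varphi_0$. As $H\preceq I/(6\mu)$, we have $\|p-p^*\|\le R$ and $\|Hv\|\le R$. So $\|q-p^*\|\le2R$ and $\|s\|\le\kappa R$, and the hypothesis applies on $[q,q+s]$. On that segment Lemma B.1 gives
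$$s^T\nabla^2\varphi\,s\le s^T\tilde g\le6s^TBs=\|g\|_H^2.$$
Hence $\varphi_+\le\varphi(q)-\frac12\|g\|_H^2$. By convexity and $v_+=\theta v-g$, every $y$ satisfies
$$\varphi_+\le\varphi(y)+\langle g,q-y\rangle-\tfrac12\|g\|_H^2=\varphi(y)+\langle g,p-y\rangle+\theta^2Z-Z_+.\tag{7}$$
Taking $y=p$ gives
$$\varphi_++Z_+\le\varphi+\theta^2Z,\tag{8}$$
which proves the invariant.

Since $p_+=p+Hv_+$, we have $X_+=\theta X-\langle g,p-p^*\rangle+2Z_+$. Taking $y=p^*$ in (7) gives
$$X_+\le\theta X-\varphi_++\theta^2Z+Z_+.\tag{9}$$
Let $V=(1+a)\varphi+(1-a)Z+aX$. Add $a$ times (9) to (8), and use $(1+a)\theta^2=1-3a+4a^3$. This yields
$$V_+-V\le-a\varphi-(2a-4a^3)Z-2a^2X.$$

On $[p^*,p]$ we have $H^{-1}\preceq6(\nabla^2\varphi+3\lambda I)\preceq(24\lambda/\mu)\nabla^2\varphi$. Thus $\|p-p^*\|^2_{H^{-1}}\le48\lambda\varphi/\mu$, and
$$a|X|\le a\sqrt{96\lambda/\mu}\,\sqrt{\varphi Z}\le(\varphi+Z)/4.$$
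It follows that $\frac12(\varphi+Z)\le V\le\frac32(\varphi+Z)$ and
$$V_+\le V-\tfrac a2(\varphi+Z)\le(1-a/3)V.$$
A rejection cannot increase $V$, because $X$ does not depend on $H$. After $T$ accepted passes, $\varphi\le2V\le3e^{-aT/3}\varphi_0\le3e^{-8}\varphi_0$. ∎

### B.2 Proof of Theorems 3.4 and 3.5

Theorem 3.4 is the case $\rho=0$, $\lambda=\mu$ of Theorem 3.5. We first recall some standard estimates.

**Lemma B.3.** *The map $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi$ is $4\kappa^2\Lambda$-Lipschitz. With $A(x)=\nabla^2_{yy}f(x,y^*(x))$,*
$$\|u^*(x)\|\le C/\mu,\qquad\|A(x)(u^*(x)-u^*(x'))\|\le2\kappa\Lambda\|x-x'\|.$$

*Proof.* The Jacobian of $y^*$ is $-A(x)^{-1}(\nabla^2_{xy}f)^T$, of norm at most $\kappa$. So the points $(x,y^*(x))$ and $(x',y^*(x'))$ are at distance $\delta\le2\kappa\|x-x'\|$. The bound on $\|u^*\|$ is immediate.

The vector $A(x)(u^*(x)-u^*(x'))$ is the difference of $\nabla_yF$ at these two points, minus $(A(x)-A(x'))u^*(x')$. Its norm is at most $\Lambda\delta$. Then (2) gives $\|\nabla\Phi(x)-\nabla\Phi(x')\|\le\Lambda\delta+\kappa\Lambda\delta$. ∎

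Write $y_k^*,u_k^*,A_k$ for the values at $x_k$. Define
$$|e|_k=\sqrt{e^TA_ke/\mu}\ \ge\|e\|,\qquad\mathcal N_k=\{y:\|y-y_k^*\|\le20\kappa r\}.$$
By (6), every average $M$ of Hessians $\nabla^2_{yy}f(x_k,y)$ over points of $\mathcal N_k$ is within $\mu/5$ of $A_k$. Since also $e^TMe\le\|Me\|^2/\mu$,
$$\tfrac12A_k\preceq M\preceq2A_k,\qquad|e|_k\le\sqrt2\,\|Me\|/\mu.\tag{10}$$
Also $\|A_k-A_{k-1}\|\le2\rho r\le\mu$, so $|e|_k\le\sqrt2|e|_{k-1}$.

**Lemma B.4.** *Let $k\ge1$ and $y_{k-1}\in\mathcal N_k$. Suppose a call $\mathcal A(x_k,b,p)$ in Algorithm 1 has a solution $p^*$ with $\|p^*-y_k^*\|\le2r$ and $|p-p^*|_k\le3r$. Then its output $p'$ satisfies $|p'-p^*|_k\le|p-p^*|_k/12$.*

*Proof.* By (10), $\frac\mu4|y-p^*|_k^2\le\varphi(y)\le\mu|y-p^*|_k^2$ on $\mathcal N_k$. Thus $R\le5r$, and the ball in Lemma B.2 lies in $\mathcal N_k$. Step 3 of Algorithm 1 ensures $\|\nabla^2_{yy}f(x_k,y_{k-1})-\bar A\|\le\lambda/2$. Every Hessian on $\mathcal N_k$ is therefore within $\lambda/2+2\mu/5\le\lambda$ of $\bar A$. Lemma B.2 now gives $p'\in\mathcal N_k$ and
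$$|p'-p^*|_k^2\le12e^{-8}|p-p^*|_k^2\le|p-p^*|_k^2/144.\qquad∎$$

**Lemma B.5.** *At every iteration, $|y_k-y_k^*|_k\le r$, $\ |u_k-u_k^*|_k\le4\omega$, and $\|h_k-\nabla\Phi(x_k)\|\le0.07\epsilon$.*

*Proof.* *Error of $y_k$.* For $k=0$, the initialization and strong convexity give $y_0\in\mathcal N_0$, and (10) gives the bound. For $k\ge1$, we have $y_{k-1}^*\in\mathcal N_k$ and $\|\nabla_yf(x_k,y_{k-1}^*)\|\le L\alpha=\mu r$. By (10), $|y_{k-1}^*-y_k^*|_k\le\sqrt2r$. By induction, $|y_{k-1}-y_k^*|_k\le2\sqrt2r\le3r$. Lemma B.4 completes the step.

*Error of $u_k$.* Let $\hat u_k$ solve $\nabla_yf(x_k,y_k+\xi\hat u_k)=b_k$. Then $M\hat u_k=\nabla_yF(x_k,y_k)$, where $M$ is the average Hessian on $[y_k,y_k+\xi\hat u_k]$. Hence $\xi\|\hat u_k\|\le r$ and $\|M-A_k\|\le2\rho r$. It follows that
$$\|M(\hat u_k-u_k^*)\|\le\ell r+2\rho rC/\mu\le2\Lambda r,$$
and (10) gives $|\hat u_k-u_k^*|_k\le3\omega$.

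It remains to show $|u_k-\hat u_k|_k\le\omega$. For $k=0$, the initialization gives $\|u_0-\hat u_0\|\le\omega/2$, so $y_0+\xi u_0\in\mathcal N_0$, and (10) gives the bound. For $k\ge1$, Lemma B.3 and (10) give $|u_{k-1}^*-u_k^*|_k\le3\omega$. By induction,
$$|u_{k-1}-\hat u_k|_k\le4\sqrt2\omega+3\omega+3\omega\le12\omega.$$
Since $12\xi\omega\le3r$, Lemma B.4 applies with $p^*=y_k+\xi\hat u_k$ and gives the claim.

*Error of $h_k$.* We have $h_k=\nabla_xF(x_k,y_k)-Gu_k$, where $G$ averages $\nabla^2_{xy}f(x_k,\cdot)$ on $[y_k,y_k+\xi u_k]$. This segment is within $3r$ of $y_k^*$. Therefore
$$\|h_k-\nabla\Phi(x_k)\|\le\ell r+4L\omega+3\rho rC/\mu\le7\kappa\Lambda r=0.07\epsilon.\qquad∎$$

*Proof of Theorem 3.5.* By Lemma B.5, a returned point is $\epsilon$-stationary. Every iteration that does not return satisfies
$$\Phi(x_{k+1})-\Phi(x_k)\le-\alpha(0.5-0.07)\epsilon+2\kappa^2\Lambda\alpha^2\le-\alpha\epsilon/3.$$
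The number $K$ of UL steps is thus at most $3\Delta/(\alpha\epsilon)=300K_\epsilon$. They involve $2KT$ accepted passes and $K+1$ gradients of $F$.

Consecutive points of the sequence $(x_0,y_0),(x_1,y_0),(x_2,y_1),\dots$ are at distance at most $\alpha+3r\le4r$. Its length is at most $4rK\le12\kappa\Delta/\epsilon$. Step 3 therefore restarts at most $24\rho\kappa\Delta/(\lambda\epsilon)$ times. Lemma B.1 then bounds the rejected passes by a constant times the second term of (3).

Finally, on an $L$-smooth, $\mu$-strongly convex function $\varphi$, Nesterov's method satisfies
$$\varphi(p_t)-\min\varphi\le L\|p_0-p^*\|^2e^{-t/\sqrt\kappa}$$
(Nesterov, 2018, Section 2.2), and $\|\nabla\varphi\|^2\le2L(\varphi-\min\varphi)$. The two initial solves start at distances $\|y^0-y_0^*\|$ and at most $r$ from their solutions. They cost $O(N_0)$ gradients. ∎

### B.3 Proof sketch of Theorem 3.6

**Step 1: A hard function with separated scales.** We arrange $N$ sequential tasks on a binary tree. The resulting objective is a sum of layers, and layers of large amplitude vary slowly.

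**Step 2: Moving it to the lower level.** We make this objective the optimal value of a scalar LL variable $z$, that is, the point at which $f$ is minimized in $z$. Each layer is cut off at its own distance from the solution graph, which keeps the LL Hessian globally Lipschitz. A UL term linear in $z$ then has effective smoothness $C\rho/\mu$. This is the source of the extra factor $\kappa$.

**Step 3: Amplifying and delaying.** An LL quadratic multiplies $x$ by a factor of order $\kappa$. In high dimension it also places order $\sqrt\kappa$ coordinates between consecutive tasks.

### B.4 Proof of Theorem 3.6

Auxiliary notation in this subsection is independent of that used for the algorithm.

#### B.4.1 The tree function

Fix a $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $S'>0$ on $(0,1)$. Put $S_{a,b}(t)=S((t-a)/(b-a))$. For fixed $0<a<b$, the function $S_{a,b}(\|\cdot\|)$ is smooth, and its derivatives are bounded independently of the dimension. Let $s_j=2^{2j/3}$.

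Take a complete binary tree of height $J$. Number its nodes $1,\dots,N=2^{J+1}-1$ in post-order: left subtree, right subtree, parent. Let $|v|$ be the height of node $v$, with leaves at height $0$.

The *block* $b(v)$ records the height of $v$ and whether it is a left or right child. The root has its own block, so there are $2J+1$ blocks. Write $|b|$ for the height of a block. Vectors $w,w'\in\mathbb R^m$ have one group of coordinates for each block.

Each node $v$ has a *key* $u_v$ in the unit ball of its block, to be chosen later. Define $t_v(w)=\|w_{b(v)}/s_{|v|}-u_v\|$ and
$$\theta_v=S_{0.1,\,0.15}(t_v(w)),\qquad\pi_v=s_{|v|}S_{0.05,\,0.2}(t_v(w)),\qquad\phi_v=s_{|v|}S_{0.05,\,4}(t_v(w')).$$
Only $\phi_v$ uses the second vector $w'$.

Let $R_0=1$ and $R_j=s_j+2s_{j-1}+2R_{j-1}$. Then $R_j/2^j\le1+3\sum_{i\ge1}2^{-i/3}\le13$. For a leaf, set $h_v=\phi_v$. For a node $v$ of height $j\ge1$ with left and right children $l,r$, set $c_r=s_j$, $c_l=s_j+s_{j-1}+R_{j-1}$, and
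$$\begin{aligned}k_r&=\phi_v,\\ k_l&=\pi_r+\theta_r(h_r+c_r)+(1-\theta_r)k_r,\\ h_v&=\pi_l+\theta_l(h_l+c_l)+(1-\theta_l)k_l.\end{aligned}\tag{11}$$
By induction, $0\le k_r\le c_r$, $\ 0\le k_l\le c_l$ and $0\le h_v\le R_j$.

Expanding (11) gives $h_v=\psi_v+\theta_lh_l+(1-\theta_l)\theta_rh_r$, where
$$\psi_v=\pi_l+\theta_lc_l+(1-\theta_l)\big(\pi_r+\theta_rc_r+(1-\theta_r)\phi_v\big).$$
Put $\psi_v=\phi_v$ at leaves. Then $h_N=\sum_vp_v\psi_v$, with weights $p_N=1$, $\ p_l=p_v\theta_l$ and $p_r=p_v(1-\theta_l)\theta_r$. We group terms by height and add confining terms:
$$g_j=\sum_{|v|=j}p_v\psi_v+s_j\sum_{|b|\le j}S_{1,5}\Big(\frac{\|w_b\|}{s_j}\Big),\qquad g=\sum_{j=0}^Jg_j,$$
$$W(w)=\sum_b\int_0^{\|w_b\|}S_{1,2}(t/s_J)\,dt,\qquad G(w)=g(w,w)+W(w).$$
Thus $G\ge0$ and $G(0)\le13\cdot2^J$.

**Lemma B.6 (scales).** *For $0\le k\le3$, $\|\nabla^kg_j\|\lesssim2^js_j^{-k}$. Moreover $\|\nabla g\|+\|\nabla W\|\lesssim2^{J/3}$, $\ \|\nabla^2g\|\lesssim1$, and $\|\nabla^2W\|\lesssim1/s_J$.*

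*Proof.* At a fixed point, let $Q_{j,k}=\sum_{|v|=j}\|\nabla^kp_v\|$. Since $\theta_l+(1-\theta_l)\theta_r\le1$, we have $Q_{j,0}\le1$, and the Leibniz rule gives
$$Q_{j,k}\le Q_{j+1,k}+O(1)\sum_{i<k}s_j^{i-k}Q_{j+1,i}.$$
Also $Q_{J,k}=0$ for $k\ge1$. Induction on $k$ yields $Q_{j,k}\lesssim\sum_{i\ge j}s_i^{-k}\lesssim s_j^{-k}$ for $k=1,2,3$.

At height $j$ we have $\|\nabla^k\psi_v\|\lesssim2^js_j^{-k}$, so the Leibniz rule bounds the first sum in $g_j$. The second contributes $O((j+1)s_j^{1-k})$, and $(j+1)s_j\lesssim2^j$. Summing over $j$ gives the bounds on $g$. Finally, $W$ is a sum over blocks, so $\|\nabla W\|\le\sqrt{2J+1}$, and its Hessian is block diagonal with blocks of norm $O(1/s_J)$. ∎

**Lemma B.7 (large gradient).** *There is an absolute $c_*>0$ such that $\|\nabla G(w)\|\ge c_*$ whenever $t_N(w)\ge0.1$.*

*Proof.* Restrict all functions to $w'=w$. When $t_v>0$, let $\partial_v$ be the derivative along the unit vector of block $b(v)$ that points from $s_{|v|}u_v$ to $w_{b(v)}$.

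The confining part $G-h_N$ has the form $\sum_b\omega_b(\|w_b\|)$. Each $\omega_b$ is nondecreasing and vanishes on $[0,s_{|b|}]$. Also $\omega_b'\gtrsim1$ on $[2s_{|b|},\infty)$, since this half-line is covered by $[2s_J,\infty)$ and the intervals $[2s_i,4s_i]$, $|b|\le i\le J$.

For $b=b(v)$ and $s=s_{|v|}$, if $\|w_b\|\ge s$ then $\partial_v\|w_b\|\ge(\|w_b\|-s)/(\|w_b\|+s)$. Consequently,
$$\partial_v(G-h_N)\ge0,\qquad\text{and}\qquad\partial_v(G-h_N)\gtrsim1\ \text{ if }t_v\ge3.\tag{12}$$

Call a function *$v$-free* if it depends neither on block $b(v)$ nor on blocks of smaller height. Call $v$ *active* if $t_v(w)\ge0.1$ and, near $w$, one of $h_N-h_v$ and $h_N-h_v-\pi_v$ is $v$-free. The root is active. Let $v$ be an active node of least height.

*Case 1: $v$ is a leaf, or its children satisfy $t_l,t_r<0.1$.* Near $w$, $h_v$ equals $\phi_v$ or $\pi_l+\pi_r+\phi_v$. As $\partial_v\pi_v\ge0$, we get $\partial_vh_N\ge S'_{0.05,4}(t_v)$. This is nonnegative, and it is bounded away from zero for $t_v\in[0.1,3]$. With (12), $\partial_vG\gtrsim1$.

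*Case 2: some child has $t_i\ge0.1$.* Take $i=l$ if $t_l\ge0.1$, and $i=r$ otherwise. By (11), near $w$,
$$h_N=\pi_i+\theta_i(h_i+c_i)+(1-\theta_i)k_i+(\text{an $i$-free function}).$$
If $t_i>0.15$, then $\theta_i=1$ near $w$ and $i$ is active, contradicting the choice of $v$. So $t_i\in[0.1,0.15]$.

The function $k_i$ does not depend on block $b(i)$. The function $h_i$ depends on it only through $\phi_i$, with a nonnegative coefficient. Since $\partial_i\theta_i\ge0$ and $h_i+c_i\ge k_i$,
$$\partial_ih_N=\partial_i\pi_i+(h_i+c_i-k_i)\,\partial_i\theta_i+\theta_i\,\partial_ih_i\ge S'_{0.05,0.2}(t_i)\gtrsim1.$$
Again (12) completes the argument. ∎

**Lemma B.8 (sequential keys).** *Let $g_j^{[i]}$ be obtained from $g_j$ by replacing $\theta_v$ with $1$ and $\pi_v$ with $s_{|v|}$ for all $v\ge i$. Then $g_j^{[i]}$ involves no $\phi_v$ with $v>i$. It equals $g_j$ near every point at which $t_v(w)>0.2$ for all $v\ge i$.*

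*Proof.* For $v>1$, the coefficient of $\phi_v$ contains the factor $1-\theta_{v-1}$. If $v$ is internal, then $v-1$ is its right child, and the factor occurs in $\psi_v$. If $v$ is a leaf, then $v-1$ is the left sibling of $v$ or of an ancestor of $v$, and the factor occurs in $p_v$. This proves the first claim. The second follows from the definitions of $\theta_v$ and $\pi_v$. ∎

#### B.4.2 Encoding the tree in the lower level

Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $\beta\ge0$ and $z\in\mathbb R$, define $z_j=z-\beta\sum_{i>j}g_i$ for $-1\le j\le J$, and
$$\Psi(w,w',z)=\frac{z^2}2+\frac12\sum_{j=0}^J\chi\Big(\frac{z_j}{s_j}\Big)\big(z_{j-1}^2-z_j^2\big).$$

**Lemma B.9.** *If $\beta2^{J/3}$ is below a small absolute constant, then $\nabla\Psi=0$ on the graph $z=\beta g(w,w')$. Moreover, everywhere,*
$$\|\nabla^2(\Psi-z^2/2)\|\lesssim\beta2^{J/3},\qquad\|\nabla^3\Psi\|\lesssim\beta.$$

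*Proof.* Put $\delta_j=\beta2^{j/3}$. Lemma B.6 says that $\|\nabla^k(\beta g_j)\|\lesssim\delta_js_j^{1-k}$.

On the graph, $|z_j|=\beta|\sum_{i\le j}g_i|\lesssim\delta_js_j$, so $|z_j|<s_j$. All cutoffs equal $1$ nearby, and the sum telescopes to $\Psi=\frac12(z-\beta g)^2$. This proves the first claim.

Since $\sum_i\delta_i\lesssim1$, at every point and for $k=1,2,3$,
$$\|\nabla^kz_j\|\lesssim\mathbf 1_{k=1}+\sum_{i>j}\delta_is_i^{1-k}\lesssim s_j^{1-k}.$$
Let $\tilde\chi(t)=t\chi(t)$. By the chain rule, the $k$th derivatives of $\chi(z_j/s_j)$ and $\tilde\chi(z_j/s_j)$ are $O(s_j^{-k})$ for $0\le k\le3$. The $j$th term of $\Psi-z^2/2$ equals
$$\tfrac12\chi(z_j/s_j)(\beta g_j)^2-s_j\tilde\chi(z_j/s_j)\,\beta g_j,$$
so its $k$th derivative is $O(\delta_js_j^{2-k})$. Finally, $\sum_j\delta_j\lesssim\beta2^{J/3}$ and $\sum_j\delta_j/s_j=\beta\sum_j2^{-j/3}\lesssim\beta$. ∎

#### B.4.3 The bilevel instance

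Let $P$ be an integer with $2\le P\le\sqrt{\kappa/128}$. Set $a_1=a_P=P$, and $a_k=1$ for $1<k<P$. For $y=(y_1,\dots,y_P)\in(\mathbb R^m)^P$, define
$$q(x,y)=\mu\|y\|^2+\frac L{32}\sum_{k<P}\Big\|\frac{y_{k+1}}{\sqrt{a_{k+1}}}-\frac{y_k}{\sqrt{a_k}}\Big\|^2-\frac L4\langle x,y_P\rangle.$$
It is $2\mu$-strongly convex in $y$, and $\|\nabla^2q\|\le2\mu+L/2$.

Its minimizer has the form $y_k=\sqrt{a_k}\,\nu_kx$ with scalars $\nu_k$. Partial sums of the optimality conditions give
$$\nu_{k+1}-\nu_k=\frac{32}\kappa\sum_{i\le k}a_i\nu_i\quad(k<P),\qquad\sum_{i\le P}a_i\nu_i=\frac{\kappa\sqrt P}8.$$
Hence the $\nu_k$ are positive and increasing, and $\nu_P-\nu_1\le64P^2\nu_P/\kappa\le\nu_P/2$. Using also $\sum_ia_i\le3P$, we obtain
$$\gamma:=\nu_P/\nu_1\in[1,2],\qquad\Gamma:=\sqrt P\,\nu_P\ge\kappa/24.$$

For a large absolute constant $M$, set
$$\eta=\frac{48\epsilon}{c_*\kappa},\qquad\sigma=\frac{M\eta}\Lambda,\qquad\beta=\frac{2\rho\eta}{\mu\Lambda}\le\frac{2\eta}C.$$
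Let $J$ be the largest integer with $13\cdot2^J\eta\sigma\le\Delta$, so that $2^J=\Theta(K_\epsilon)$. The LL variable is $(y,z)$. With $w=y_P/\sigma$ and $w'=\gamma y_1/\sigma$, define
$$f=q(x,y)+2\mu\sigma^2\Psi(w,w',z/\sigma),\qquad F=\frac C2z+\eta\sigma\Big[\frac\ell\Lambda g(w,w')+W(w)\Big].\tag{13}$$

**Lemma B.10.** *Choose $M$ large, and then $c$ in (4) small. For any keys, (13) satisfies Assumptions 3.1–3.3 and the joint bounds of Remark 3.7. Its LL solution at $x=0$ has norm at most $2\Delta/C$. Moreover, $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever $t_N(\Gamma x/\sigma)\ge0.1$.*

*Proof.* For small $c$, condition (4) gives $J\ge1$ and $s_J\ge\Lambda/\ell$. It also makes $\eta2^{J/3}/C$, and hence $\beta2^{J/3}$, smaller than any prescribed absolute constant. Lemmas B.6 and B.9 give
$$\|\nabla^2(f-q-\mu z^2)\|\lesssim\mu\beta2^{J/3},\qquad\|\nabla^3f\|\lesssim\frac{\mu\beta}\sigma=\frac{2\rho}M,$$
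$$\|\nabla F\|\le\frac C2+O(\eta2^{J/3}),\qquad\|\nabla^2F\|\lesssim\frac{\ell+\Lambda/s_J}M.$$
The implied constants do not depend on $M$. These four quantities can therefore be made at most $\mu,\rho,C,\ell$, respectively. In particular, $f$ is $\mu$-strongly convex in $(y,z)$, and $\|\nabla^2f\|\le3\mu+L/2\le L$.

At the minimizer of $q(x,\cdot)$ we have $w=w'=\Gamma x/\sigma$. Take $z=\sigma\beta g(w,w)$. Then $\nabla\Psi=0$, so this point is the LL solution. Since $C\beta/2+\eta\ell/\Lambda=\eta$,
$$\Phi(x)=\eta\sigma\,G(\Gamma x/\sigma).$$
The choice of $J$ gives Assumption 3.3. At $x=0$ the solution has $y=0$ and $|z|=\sigma\beta G(0)\le2\Delta/C$. The last claim follows from Lemma B.7 and $\eta\Gamma c_*\ge2\epsilon$. ∎

#### B.4.4 Counting queries

*Proof of Theorem 3.6(i).* Take $P=2$, and give every block dimension $d=2J+3$. Then $m=(2J+1)d$ and $n=2m+1$. Let $\mathcal U$ be a maximal $1/2$-separated subset of the unit ball of $\mathbb R^d$. Balls of radius $1/2$ around its points cover the unit ball, so $|\mathcal U|\ge2^d$. Draw the keys independently and uniformly from $\mathcal U$.

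Fix the random seed of an algorithm that makes $N-1$ queries. Let $w^{(i)}$ be the value of $w$ at query $i$, and put $w^{(N)}=\Gamma\hat x/\sigma$ for the output $\hat x$.

Consider a simulated run in which query $i$ is answered from (13) with every $g_j$ replaced by $g_j^{[i]}$, including inside $\Psi$. By Lemma B.8, $w^{(i)}$ then depends only on $u_1,\dots,u_{i-1}$. A ball of radius $0.2$ contains at most one point of $\mathcal U$. Hence
$$\Pr[t_v(w^{(i)})\le0.2]\le2^{-d}\qquad(1\le i\le v\le N).$$
There are at most $2^{2J+1}$ such pairs, so with probability at least $3/4$ none of these events occurs.

In that case, Lemma B.8 and induction on $i$ show that the simulated run is the true run. Then $t_N(w^{(N)})>0.2$, and Lemma B.10 gives $\|\nabla\Phi(\hat x)\|\ge2\epsilon$. Average over the seed and recall that $N=\Theta(K_\epsilon)$. ∎

*Proof of Theorem 3.6(ii).* Take $P=\lfloor\sqrt{\kappa/128}\rfloor$. Give each node its own coordinate in its block, and let $u_v$ be that coordinate vector. Then $m=N$. Assign rank $0$ to $z$, rank $(v-1)P+k$ to $(y_k)_v$, and rank $vP$ to $x_v$.

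*Claim.* If a point and a direction are supported on ranks at most $t<NP$, then the gradients and Hessian-vector products of $F$ and $f$ are supported on ranks at most $t+1$.

The quadratic $q$ couples only coordinates whose ranks differ by at most one, so it suffices to treat $F$ and $f-q$. Choose $i$ with $(i-1)P\le t<iP$. For $v\ge i$ we have $w_v=0$, and so $t_v(w)\ge1$. Note that
$$t_v(w)^2=\|w_{b(v)}\|^2/s_{|v|}^2-2w_v/s_{|v|}+1.$$
By Lemma B.8, near the point, $F$ and $f-q$ depend only on $z$, the squared block norms of $w$ and $w'$, the coordinates $w_v$ with $v<i$, and the coordinates $w'_v$ with $v\le i$. The coordinates just listed have rank at most $t+1$.

Both functions are therefore locally even in every coordinate of higher rank. Such a coordinate is zero at the point, so its partial derivative and its mixed second derivatives vanish there. The direction is also zero in that coordinate. This proves the claim.

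Now let $U$ and $V$ have orthonormal columns in $\mathbb R^{3NP+1}$, indexed by the coordinates of $x$ and of $(y,z)$ respectively. Define
$$\hat F(X,Y)=F(U^TX,V^TY),\qquad\hat f(X,Y)=f(U^TX,V^TY)+\mu\big(\|Y\|^2-\|V^TY\|^2\big).$$
This pair satisfies the same assumptions and bounds, and $\hat\Phi(X)=\Phi(U^TX)$.

Fix the column of rank $0$ arbitrarily. When query $t$ is made, choose the columns of rank $t$ orthogonal to the earlier columns of the same matrix, and to the corresponding components of all points and directions queried so far. There are at most $3t\le3NP$ constraints, so this is possible.

In the hidden coordinates, query $t$ is then supported on ranks at most $t-1$. By the claim, its answer is determined by the columns already chosen, and later choices do not change it.

Treat the output $\hat X$ of an algorithm making $NP-1$ queries as query number $NP$. Then $(U^T\hat X)_N=0$, so $t_N(\Gamma U^T\hat X/\sigma)\ge1$ and $\|\nabla\hat\Phi(\hat X)\|\ge2\epsilon$. Finally, $NP=\Theta(\sqrt\kappa K_\epsilon)$. ∎

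## C Complexity and theoretical discussion

**Corollary C.1.** *In the normalized setting with $\epsilon\le1$, PqNBO attains (5) for any given $D\ge d_\mu$. If also $\kappa\ge512$ and $\epsilon$ is below an absolute constant, then:*

*(a) The deterministic first-order complexity over all dimensions is $\Theta(\kappa^{7/2}\epsilon^{-2})$.*

*(b) There is an absolute $c'$ such that, whenever $m,n\ge c'\log^2(\kappa/\epsilon)$ and $n\log_2\kappa\le\kappa/\epsilon$, the deterministic and randomized first-order complexities are both $\Theta(\kappa^3\epsilon^{-2})$.*

*Proof.* Put $\lambda=t\mu$ with $1\le t\le\kappa$. Here $N_0=O(\sqrt\kappa\log(2\kappa/\epsilon))$ and $\rho\kappa\Delta/(\lambda\epsilon)=\kappa^2/(t\epsilon)\ge1$. So (3) is
$$O\Big(\kappa^3\epsilon^{-2}\Big[\sqrt t+\frac{d_\lambda\epsilon}{\kappa t}\Big]\Big).$$
Choose $t=\max\{1,(D\epsilon/\kappa)^{2/3}\}$ if this is at most $\kappa$. Otherwise choose $t=\kappa$, for which $d_\lambda=0$. This proves (5), and with $D=n\log_2\kappa$ it gives both upper bounds.

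Theorem 3.6 gives the lower bounds, with $y^0=0$. In (b), pad its instances with unused UL coordinates and with LL coordinates $y'$ that enter only through a term $\mu\|y'\|^2$ in $f$. ∎

The trace condition in Section 3.2 follows from $\ln t\le t-1$, which gives
$$d_\mu\le\frac{\sup_{x,y}\operatorname{tr}(\nabla^2_{yy}f(x,y)-\mu I)}{\mu\ln2}.$$
If this trace is $O(1)$ in the normalized setting, then $d_\mu=O(\kappa)$, and (5) is $O(\kappa^3\epsilon^{-2})$ for every $n$.
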